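\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{mthd}{Method}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Lower Bound for Every Splitting in the Relaxation Modulus-Based Method for the Implicit Complementarity Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This article shows how far the relaxation modulus-based method of Kumar, Deepmala and Das can be accelerated by tuning its parameters. The splitting and the relaxation and scaling matrices are fixed in advance, and may depend arbitrarily on the system matrix and on the Lipschitz matrix $\Psi$ of the obstacle map. Let $r$ be the worst local convergence factor at nondegenerate solutions where this map is differentiable. For the discrete Laplacian of mesh width $h$ in a fixed dimension and $\Psi=\ell I$, $0<\ell<1$, we prove that every choice has $1-r=O((1-\ell)h^2/\ell)$. Thus a fixed $\ell$ forces order $h^{-2}$ iterations in the worst case, whereas order $h^{-1}$ suffices for the linear complementarity problem. Explicit parameters attain the bound up to a constant factor when $2h\le\ell<1$. We also give the corresponding worst-case result for $H_+$-matrices, and one smooth obstacle map for which the $h^{-2}$ bound holds even if the parameters are tuned to that map.
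\end{abstract}

\section{Introduction}
The implicit complementarity problem (ICP) goes back to the work of Bensoussan and Lions on impulse control \cite{BL}; see also \cite{Pang}. For $A\in\mathbb{R}^{n\times n}$, $q\in\mathbb{R}^n$ and an obstacle map $\zeta:\mathbb{R}^n\to\mathbb{R}^n$, the problem ICP$(q,A,\zeta)$ asks for $z\in\mathbb{R}^n$ such that
\begin{equation}\label{icp}
Az+q\ge0,\qquad z-\zeta(z)\ge0,\qquad (z-\zeta(z))^T(Az+q)=0.
\end{equation}
The case $\zeta=0$ is the linear complementarity problem (LCP).

For an LCP with a symmetric positive definite matrix of condition number $\kappa$, the modified modulus method of Dong and Jiang \cite{DJ} contracts with the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ at its best parameter. Bai \cite{Bai} combined the modulus transformation with matrix splittings in 2010. Hong and Li \cite{HL} carried this approach over to the ICP in 2016, and further convergence conditions and variants appear in \cite{WCS}, \cite{WYDL} and \cite{LDY}. In 2019, Zheng and Vong \cite{ZV} gave a version in which $z$ is recovered from the modulus variable by solving a system with $A$. In 2023, Kumar, Deepmala and Das \cite{KDD} added a second scaling matrix and a relaxation matrix to that version, with the aim of lowering the iteration count.

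These works on the ICP give sufficient conditions for convergence. The choice of good splittings and parameters is still listed as a challenge even for the LCP \cite{Review}, and recent work selects shifts by a grid search \cite{SKD}. Lower bounds based on spectral radii are known for stationary methods in unconstrained optimization \cite{Arj}. We know of no earlier lower bound that covers all splittings in the methods of \cite{ZV} and \cite{KDD}.

We prove such a bound. Suppose that the $i$th component of $\zeta$ is an $\ell$-Lipschitz function of $z_i$, and that the parameters are chosen from $A$ and $\ell$ only. Over $H_+$-matrices with diagonal dominance ratio $\mu$ (Definition \ref{dom}), the best attainable worst-case local convergence factor $r$ satisfies
\[
\frac1{1-r}\asymp\frac{\ell}{(1-\ell)(1-\mu)}\qquad\text{for }\ \tfrac12\le\mu<1,\quad \tfrac12\sqrt{1-\mu}\le\ell<1,
\]
with absolute constants. The discrete Laplacian already has this behaviour, with constants depending on the space dimension. Hence, for each fixed $\ell\in(0,1)$, the square-root speedup of the LCP is lost, and no splitting restores it, however dense.

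The article is organized as follows. Section 2 collects notation, known lemmas and the method. Section 3 derives a necessary condition for stability and deduces the lower bounds. Section 4 gives parameters that attain them and compares the outcome with the criterion of \cite{KDD}. Section 5 concludes.

\section{Preliminaries}
We use the following notation.
\begin{itemize}
\item Inequalities, absolute values, maxima and minima are taken entrywise. We put $x_+=\max(x,0)$, $x_-=\max(-x,0)$ and $e=(1,\dots,1)^T$.
\item $\rho(\cdot)$ is the spectral radius. Unless stated otherwise, $\|\cdot\|$ is the maximum norm or the matrix norm that it induces.
\item $A=D-B$, where $D$ is the diagonal part of $A$.
\item The comparison matrix $\langle C\rangle$ of a complex matrix $C$ has diagonal entries $|c_{ii}|$ and off-diagonal entries $-|c_{ij}|$.
\item A \emph{selector} is a diagonal matrix with entries in $\{0,1\}$. The letter $T$ denotes a selector, and $S=I-T$.
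\end{itemize}

\begin{defn}
Let $\Psi\ge0$ be a matrix. The map $\zeta$ is \emph{$\Psi$-Lipschitz} if $|\zeta(y)-\zeta(z)|\le\Psi|y-z|$ for all $y,z$. A solution $z^*$ of \eqref{icp} is \emph{regular} if $\zeta$ is differentiable at $z^*$ and $(Az^*+q)+(z^*-\zeta(z^*))>0$.
\end{defn}

\begin{defn}\label{dom}
Let $\mu,\ell\in[0,1)$. The pair $(A,\Psi)$ is \emph{$(\mu,\ell)$-dominant} if $D$ has positive diagonal and some vector $v>0$ satisfies $|B|v\le\mu Dv$ and $\Psi v\le\ell v$.
\end{defn}

The condition on $A$ holds for some $\mu<1$ exactly when $A$ is an $H_+$-matrix. The condition on $\Psi$ is automatic for $\Psi=\ell I$. For a dominant pair and a $\Psi$-Lipschitz $\zeta$, problem \eqref{icp} has exactly one solution. Indeed, its solutions are the fixed points of the projected Jacobi map
\begin{equation}\label{jac}
z\mapsto\max\bigl(D^{-1}(Bz-q),\,\zeta(z)\bigr),
\end{equation}
which contracts with factor $\max(\mu,\ell)$ in the norm $\max_i|z_i|/v_i$.

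\begin{lem}[Chebyshev; see \cite{Riv}]\label{cheb}
Let $f$ be a real polynomial of degree at most $k$, where $k\ge1$. Its coefficient of $t^k$ has absolute value at most $2^{k-1}\max_{-1\le t\le1}|f(t)|$.
\end{lem}

\begin{lem}[\cite{Sz}]\label{khin}
If $\epsilon_1,\dots,\epsilon_n$ are independent uniform signs and $y\in\mathbb{R}^n$, then $\mathbb{E}|\sum_j\epsilon_jy_j|\ge\|y\|_2/\sqrt2$.
\end{lem}

\begin{lem}[\cite{Ost}]\label{comp}
Let $F$ be a real matrix with nonpositive off-diagonal entries and $Fe>0$. Then $F^{-1}\ge0$. Every complex matrix $C$ with $\langle C\rangle\ge F$ is nonsingular, and $|C^{-1}|\le F^{-1}$.
\end{lem}

We now recall the method, without its stopping test.

\begin{mthd}[{\cite[Method 3.1]{KDD}}]\label{method}
Let $A=M-N$ be nonsingular, let $\phi$ be a diagonal matrix, let $\Omega_1,\Omega_2$ be positive diagonal matrices and let $\gamma>0$. Assume that
\[
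P=\tfrac12\bigl(\Omega_2+(M+\phi)\Omega_1\bigr)
\]
is nonsingular. Given $x^{(0)}\in\mathbb{R}^n$, repeat the following for $k=0,1,\dots$

\noindent\textbf{Step 1}: Solve $Az^{(k)}=\frac1\gamma\Omega_2(|x^{(k)}|-x^{(k)})-q$.

\noindent\textbf{Step 2}: Solve
\[
2Px^{(k+1)}=(N+\phi)\Omega_1x^{(k)}+(\Omega_2-A\Omega_1)|x^{(k)}|-\gamma A\zeta(z^{(k)})-\gamma q.
\]
\end{mthd}

The matrix in Step 1 is printed as $\Omega$ in \cite{KDD}; the proofs there use $\Omega_2$. The constant $\gamma$ only rescales $x$, so we take $\gamma=2$. A \emph{parameter choice} is any $(M,\phi,\Omega_1,\Omega_2)$ as above. Since $M$ is unrestricted, $P$ can be any real nonsingular matrix. For $\Psi$-Lipschitz $\zeta$, the convergence criterion of \cite[Theorem 4.1]{KDD} is $\rho(L)<1$, where
\begin{equation}\label{L}
L=|(2P)^{-1}|\bigl(|(N+\phi)\Omega_1|+|\Omega_2-A\Omega_1|+2|A|\Psi|A^{-1}|\Omega_2\bigr).
\end{equation}

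\section{Main results}
We first identify the matrices that govern the method near a solution. Since $(N+\phi)\Omega_1=2P-\Omega_2-A\Omega_1$, Method \ref{method} is $x^{(k+1)}=\Phi(x^{(k)})$ with
\begin{equation}\label{map}
\Phi(x)=x-P^{-1}A\bigl(\Omega_1x_+-z+\zeta(z)\bigr),\qquad z=A^{-1}(\Omega_2x_--q).
\end{equation}
A solution $z^*$ corresponds to the fixed point
\[
x^*=\Omega_1^{-1}(z^*-\zeta(z^*))-\Omega_2^{-1}(Az^*+q).
\]

\begin{lem}\label{lin}
Let $\zeta$ be $\Psi$-Lipschitz and let $z^*$ be a regular solution. Put $Z=\zeta'(z^*)$, and let $T$ select the indices with $(Az^*+q)_i>0$. Then $|Z|\le\Psi$, and $\Phi'(x^*)$ equals
\begin{equation}\label{E}
E(T,Z)=I-P^{-1}A\bigl(\Omega_1S+(I-Z)A^{-1}\Omega_2T\bigr).
\end{equation}
Every selector $T$ and real matrix $Z$ with $|Z|\le\Psi$ arise together in this way from an affine $\Psi$-Lipschitz map.
\end{lem}
\begin{proof}
Difference quotients in the coordinate directions give $|Z|\le\Psi$. The vector $x^*$ has no zero entry, so $x_+=Sx$ and $x_-=-Tx$ near $x^*$. Differentiating \eqref{map} gives \eqref{E}. For the last assertion take $\zeta(z)=Zz-Se$, $q=Te$ and $z^*=0$.
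\end{proof}

\begin{defn}
The \emph{worst-case local convergence factor} of a parameter choice is
\[
r=\max\{\rho(E(T,Z)):\ T\text{ a selector},\ Z\in\mathbb{R}^{n\times n},\ |Z|\le\Psi\}.
\]
Its infimum over all parameter choices is denoted by $r_*(A,\Psi)$.
\end{defn}

If $r<1$, then the method converges locally at every regular solution, with root convergence factor at most $r$ \cite[Section 10.1]{OR}. Conversely, suppose that $k$ iterations halve the error, in some norm, from every $x^{(0)}$ near $x^*$. The chain rule gives $\rho(E)^k\le\frac12$ for $E=\Phi'(x^*)$. Hence $\rho(E)<1$ and, by Bernoulli's inequality,
\begin{equation}\label{count}
k\ge\frac1{2(1-\rho(E))}.
\end{equation}
Likewise, an estimate $\|x^{(k)}-x^*\|\le C\theta^k\|x^{(0)}-x^*\|$ that holds for all $q$ and all $\Psi$-Lipschitz $\zeta$ forces $\theta\ge r$, even if $C$ depends on the problem. A lower bound on $r$ therefore limits global estimates of this form as well.

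The first theorem is a necessary counterpart of the last term in \eqref{L}. From now on we write
\[
V=\Omega_2P^{-1}A.
\]

\begin{thm}\label{nec}
For every parameter choice, every selector $T$ and every real matrix $Z$,
\[
\rho(ZA^{-1}TV)\le2\max_{-1\le t\le1}\rho(E(T,tZ)).
\]
\end{thm}
\begin{proof}
Let $R$ denote the maximum. We have $E(T,tZ)=E(T,0)+tK$ with $K=(P^{-1}A)(ZA^{-1}T\Omega_2)$, and $\rho(K)=\rho(ZA^{-1}TV)$. The polynomial $\tr\bigl((E(T,0)+tK)^k\bigr)$ is bounded in absolute value by $nR^k$ on $[-1,1]$, and its coefficient of $t^k$ is $\tr(K^k)$. Lemma \ref{cheb} gives
\[
|\tr(K^k)|\le n(2R)^k\qquad(k\ge1).
\]
If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $K$, then $\sum_{k\ge0}\tr(K^k)s^k=\sum_j(1-\lambda_js)^{-1}$ for small $s$. This function has a pole at $1/\lambda_j$ whenever $\lambda_j\ne0$. Thus $\rho(K)=\limsup_k|\tr(K^k)|^{1/k}\le2R$.
\end{proof}

The matrix inequality behind this proof can also be derived from Vesentini's theorem that $\log\rho$ is subharmonic \cite{Ves}. It is useful here because it requires no knowledge of $E(T,0)$, which may be far from normal.

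Next we turn this condition into a bound on $\det V$. Suppose that $a,b$ are positive vectors such that
\begin{equation}\label{chi}
\Psi A^{-1}\ge ab^T,\qquad\text{and put}\qquad \chi=n\Bigl(|\det A|\prod_{i=1}^na_ib_i\Bigr)^{1/n}.
\end{equation}
The construction of $Y$ in the next proof is a device familiar from the theory of the sign-real spectral radius \cite{Rump}.

\begin{lem}\label{key}
Assume \eqref{chi}, and let $J_1,\dots,J_p$ be selectors with sum $I$. Suppose that $\rho(E(T,Y\Psi))\le1$ whenever $T\le J_j$ for some $j$ and $Y$ is real diagonal with $|Y|\le I$. Then
\[
1-\rho(E(I,\Psi))\le\frac{4\sqrt2\,p}{\chi}\,|\det(I-\Psi)|^{1/n}.
\]
\end{lem}
\begin{proof}
Fix $j$ and a real vector $\xi$ with $|\xi|=a$. Let $T$ select those indices of $J_j$ at which $V\xi$ is positive, so that $TV\xi=J_j(V\xi)_+\ge0$. Put $\theta=b^TTV\xi$. By \eqref{chi},
\[
y:=\Psi A^{-1}TV\xi\ge\theta a.
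\]
If $\theta>0$, then $Y=\diag(\theta\xi_i/y_i)$ satisfies $|Y|\le I$ and $Y\Psi A^{-1}TV\xi=\theta\xi$. Theorem \ref{nec} with $Z=Y\Psi$ gives $\theta\le2$. Summing over $j$, we obtain
\[
b^T(V\xi)_+\le2p\qquad\text{whenever }|\xi|=a.
\]

Now choose the signs of $\xi$ independently and uniformly. By symmetry, the mean of $(V\xi)_+$ is half the mean of $|V\xi|$. Lemma \ref{khin} shows that the rows $W_i$ of $W=\diag(b)V\diag(a)$ satisfy $\sum_i\|W_i\|_2\le4\sqrt2\,p$. Hadamard's inequality and the arithmetic--geometric mean inequality give $|\det W|^{1/n}\le4\sqrt2\,p/n$, that is,
\[
|\det V/\det A|^{1/n}\le4\sqrt2\,p/\chi.
\]
Finally, $I-E(I,\Psi)=P^{-1}A(I-\Psi)A^{-1}\Omega_2$ has determinant $\det(I-\Psi)\det V/\det A$. Some eigenvalue $\lambda$ of $E(I,\Psi)$ therefore satisfies
\[
1-|\lambda|\le|1-\lambda|\le\frac{4\sqrt2\,p}{\chi}\,|\det(I-\Psi)|^{1/n}.\qedhere
\]
\end{proof}

\begin{thm}\label{lower}
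Let $A$ be nonsingular, let $\Psi\ge0$, and assume \eqref{chi} with $a,b>0$. Then every parameter choice in Method \ref{method} satisfies
\[
1-r\le\frac{4\sqrt2}{\chi}\,|\det(I-\Psi)|^{1/n}.
\]
\end{thm}
\begin{proof}
There is nothing to prove if $r>1$. Otherwise apply Lemma \ref{key} with $p=1$ and use $r\ge\rho(E(I,\Psi))$.
\end{proof}

The proof gives an alternative. Either the method is unstable at a regular solution of some affine problem, or the bound applies to the explicit problem $\zeta(z)=\Psi z$, $q=e$, $z^*=0$. Near that solution $z^{(k)}-z^*=-A^{-1}\Omega_2(x^{(k)}-x^*)$, so the slow rate is also that of the output $z^{(k)}$.

\begin{coro}\label{mean}
Let $\frac12\le\mu<1$ and $0<\ell<1$. For all sufficiently large $n$, the matrix $A=I-\frac\mu nee^T$ forms a $(\mu,\ell)$-dominant pair with $\ell I$, and
\[
1-r_*(A,\ell I)\le12\,\frac{(1-\ell)(1-\mu)}{\ell}.
\]
\end{coro}
\begin{proof}
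Dominance holds with $v=e$. We have $\det A=1-\mu$ and $A^{-1}=I+\frac{\mu}{n(1-\mu)}ee^T$, so \eqref{chi} holds with $\chi=\ell\mu(1-\mu)^{-1+1/n}$. Apply Theorem \ref{lower} with $n$ so large that $4\sqrt2\,(1-\mu)^{-1/n}\le6$.
\end{proof}

The same order occurs for the standard sparse test matrix. Let $m\ge2$, $d\ge1$, $h=1/(m+1)$ and $n=m^d$. The discrete Laplacian $A_h$ is the Kronecker sum of $d$ copies of $H=\operatorname{tridiag}(-1,2,-1)\in\mathbb{R}^{m\times m}$. The eigenvalues and orthonormal eigenvectors of $H$ are
\[
\lambda_k=4\sin^2(k\pi h/2),\qquad v^{[k]}_i=\sqrt{2h}\,\sin(k\pi ih),\qquad1\le i,k\le m.
\]
Let $v>0$ be the $d$-fold Kronecker power of $v^{[1]}$. With this vector, $(A_h,\ell I)$ is $(\cos\pi h,\ell)$-dominant for every $\ell\in[0,1)$.

\begin{thm}\label{lap}
Let $A=A_h$ and $\Psi=\ell I$ with $0<\ell<1$. Then every parameter choice satisfies
\[
1-r\le C_d\,\frac{(1-\ell)h^2}{\ell},\qquad C_d=56\cdot32^d.
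\]
\end{thm}
\begin{proof}
We have $|v^{[k]}|\le kv^{[1]}$, $\lambda_1\le\pi^2h^2$ and
\[
\lambda_k-\lambda_1=4\sin\frac{(k+1)\pi h}2\,\sin\frac{(k-1)\pi h}2\ge4(k^2-1)h^2.
\]
Since $\sum_{k\ge2}k^2\exp(1-k^2)<\frac14$, the spectral expansion gives the entrywise bound
\[
\exp(-tH)\ge\tfrac34\exp(-\pi^2h^2t)\,v^{[1]}(v^{[1]})^T\qquad\text{for }t\ge1/(4h^2).
\]
The matrix $\exp(-tA_h)$ is the $d$-fold Kronecker power of $\exp(-tH)$, and it is nonnegative for all $t\ge0$. As $\frac34\exp(-\pi^2/4)>\frac1{16}$, it follows that
\[
A_h^{-1}=\int_0^\infty\exp(-tA_h)\,dt\ge\frac{16^{-d}}{d\pi^2h^2}\,vv^T.
\]
The identity $\prod_{i=1}^m2\sin(\pi ih)=m+1$ yields
\[
n\Bigl(\prod_{i=1}^nv_i^2\Bigr)^{1/n}=\Bigl(\frac{m\,(m+1)^{2/m}}{2(m+1)}\Bigr)^d\ge2^{-d}.
\]
Each eigenvalue $\lambda_{k_1}+\dots+\lambda_{k_d}$ of $A_h$ is at least $d(\lambda_{k_1}\cdots\lambda_{k_d})^{1/d}$. Since $\det H=m+1$, we get $(\det A_h)^{1/n}\ge d$. Consequently, for any $\psi>0$ and any $\Psi\ge\psi I$, condition \eqref{chi} holds with
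\begin{equation}\label{chilap}
\chi\ge\frac{\psi}{32^d\pi^2h^2}.
\end{equation}
Take $\psi=\ell$, apply Theorem \ref{lower} and use $4\sqrt2\,\pi^2<56$.
\end{proof}

By \eqref{count}, every parameter choice needs at least $\ell h^{-2}/(2C_d(1-\ell))$ iterations to halve the error in the worst case, if it does so at all. For $\ell=\cos\pi h$ this is of order $h^{-4}$. The projected Jacobi iteration \eqref{jac}, which solves no linear system, needs only $O(h^{-2})$ iterations on the same problems.

So far the parameters were allowed to depend on $A$ and $\Psi$, as in the criterion \eqref{L}. The next example shows that complete knowledge of $\zeta$ need not help.

\begin{thm}\label{sine}
Let $m$ be even and $0<\ell<1$. Let $\Pi$ be the permutation matrix that exchanges the indices $2i-1$ and $2i$ for every $i$, and put
\[
\zeta(z)=\sin(\Psi z),\qquad\Psi=\psi_1I+\psi_2\Pi,\qquad\psi_1=\ell/\sqrt2,\quad\psi_2=\ell-\psi_1,
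\]
where the sine acts entrywise. Then ICP$(q,A_h,\zeta)$ has a unique solution for every $q$. For every parameter choice there is a $q$ whose solution is regular and satisfies
\[
\rho(\Phi'(x^*))\ge1-3C_dh^2/\ell.
\]
\end{thm}
\begin{proof}
The map $\zeta$ is $\Psi$-Lipschitz. For small $\epsilon>0$ the vector $u=e+\epsilon v$ satisfies $A_hu>0$ and $\Psi u<u$. Hence $(A_h,\Psi)$ is a dominant pair, and the solution is unique.

We may assume that $\rho(\Phi'(x^*))\le1$ for every $q$ with a regular solution. Let $J_1$ and $J_2$ select the odd and the even indices. We verify the hypothesis of Lemma \ref{key}. Let $T\le J_1$ or $T\le J_2$, and let $Y=\diag(\cos\alpha_i)$ with real $\alpha_i$. Label each pair exchanged by $\Pi$ as $(i,j)$ with $T_{jj}=0$. For a positive integer $k$, chosen separately for each pair, put
\[
z_i=\sin\alpha_i+1-T_{ii},\qquad z_j=(\alpha_i+2\pi k-\psi_1z_i)/\psi_2.
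\]
Then $(\Psi z)_i=\alpha_i+2\pi k$, so $z_i-\zeta_i(z)=1-T_{ii}$. For large $k$ we also have $z_j>1\ge\zeta_j(z)$. Thus $z$ is a regular solution for $q=Te-A_hz$, and its selector is $T$.

Furthermore, $(\Psi z)_j$ equals $2\pi k\psi_1/\psi_2$ plus a term independent of $k$. Since $\psi_1/\psi_2=1+\sqrt2$ is irrational, arbitrarily large values of $k$ bring $(\Psi z)_j$ as close to $\alpha_j$ modulo $2\pi$ as we wish. Therefore $\zeta'(z)=\diag(\cos(\Psi z))\Psi$ can be made arbitrarily close to $Y\Psi$. By continuity of the spectral radius, $\rho(E(T,Y\Psi))\le1$.

The eigenvalues of $\Psi$ lie in $(0,1)$, so $|\det(I-\Psi)|\le1$. Lemma \ref{key} with $p=2$ and \eqref{chilap} with $\psi=\psi_1$ give $1-\rho(E(I,\Psi))\le2\sqrt2\,C_dh^2/\ell$. Finally, $E(I,\Psi)=\Phi'(x^*)$ for $q=e$, whose solution $z^*=0$ is regular.
\end{proof}

\section{Convergence analysis}
We now show that the orders in Corollary \ref{mean} and Theorem \ref{lap} are attained when $\ell\ge\frac12\sqrt{1-\mu}$. We use the parameter choice
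\begin{equation}\label{par}
M=2A,\quad N=A,\quad\Omega_1=I,\quad\Omega_2=\omega D,\quad\phi=(2\sigma-\omega)D,
\end{equation}
for which $P=A+\sigma D$ has the sparsity pattern of $A$. The relaxation matrix lets us choose the shift $\sigma$ independently of $\omega$.

\begin{lem}\label{res}
Let $A=I-B$, where $B$ has zero diagonal and $\|B\|\le1-\delta$ with $\delta>0$. Let $c>0$, and let $\Lambda$ be a complex diagonal matrix with
\[
|1+\Lambda_{ii}|\ge1-\delta/2\ \text{ if }T_{ii}=0,\qquad|1+\Lambda_{ii}|\ge1+c\ \text{ if }T_{ii}=1.
\]
Then $X=(A+\Lambda)^{-1}$ exists, $\|XT\|\le1/c$ and $\|A^{-1}TX\|\le2/(c\delta)$.
\end{lem}
\begin{proof}
Put $F=(1-\delta/2)I-|B|$, so that $Fe\ge(\delta/2)e$. Lemma \ref{comp} gives $\|F^{-1}\|\le2/\delta$, $|A^{-1}|\le F^{-1}$ and $|X|\le W:=(F+cT)^{-1}$. From $(F+cT)e\ge cTe$ we get $cWTe\le e$, which is the first bound. The second follows from $cF^{-1}TW=F^{-1}-W\le F^{-1}$.
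\end{proof}

\begin{thm}\label{upper}
Let $(A,\Psi)$ be $(\mu,\ell)$-dominant, put $\delta=1-\mu$, and assume $\frac12\sqrt\delta\le\ell<1$. Use the parameter choice \eqref{par}.
\begin{enumerate}
\item If $\Psi=\ell I$, $\sigma=\ell$ and $\omega=\delta/(32\ell)$, then
\[
1-r\ge\frac{(1-\ell)\delta}{256\,\ell}.
\]
\item For general $\Psi$, if $\sigma=\ell/(1-\ell)$ and $\omega=\delta\sqrt{1-\ell}/(16\ell)$, then
\[
1-r\ge\frac{(1-\ell)^{5/2}\delta}{32\,\ell}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
Under \eqref{par}, the matrix \eqref{E} depends on $A$ only through $D^{-1}A$. After a similarity by $\diag(v)$, with $v$ as in Definition \ref{dom}, we may assume that $D=I$, $\|B\|\le1-\delta$ and $\|Z\|\le\ell$. In particular $\|A^{-1}\|\le1/\delta$. In case 1 the matrix $Z$ is real diagonal.

Define $\theta\in(0,1)$ by $1-\theta^2=(1-\ell)\omega/4$ in case 1, and by $1-\theta^2=(1-\ell)^2\omega$ in case 2. Since $\delta\le4\ell^2$, in both cases
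\[
\omega\le\ell/4\le\sigma/4,\qquad\theta\ge3/4,\qquad\sigma(1-\theta^2)\le\delta/2.
\]
As $1-\theta\ge(1-\theta^2)/2$, it suffices to exclude an eigenpair $E(T,Z)x=\lambda x$ with $|\lambda|\ge\theta$. Suppose that there is one, and put $z=\omega A^{-1}Tx$. Then
\begin{equation}\label{eig}
(\lambda-1)(A+\sigma I)x+ASx+\omega Tx=AZz.
\end{equation}
If $\lambda=1$, this reads $Sx+z=Zz$. Together with $SAz=0$, it gives $z=TZz+SBz$. Hence $z=0$ and then $x=0$, which is impossible. So $\lambda\ne1$, and we may set
\[
\alpha=\frac{\sigma(\lambda-1)}{\lambda},\quad\beta=\frac{\omega}{\lambda-1},\quad\Lambda=\alpha S+(\sigma+\beta)T,\quad y=\lambda Sx+(\lambda-1)Tx.
\]
Then $y\ne0$, and \eqref{eig} becomes
\begin{equation}\label{eig2}
(A+\Lambda)y=AZz,\qquad z=\beta A^{-1}Ty.
\end{equation}

We estimate the diagonal of $A+\Lambda$. Since $\theta(1+\theta)\ge1$,
\[
|1+\alpha|\ge1-\sigma(1-\theta)/\theta\ge1-\sigma(1-\theta^2)\ge1-\delta/2.
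\]
Also $|\beta+\omega|=|\lambda\beta|\ge\theta|\beta|$, so $2\operatorname{Re}\beta\ge-\omega-(1-\theta^2)|\beta|^2/\omega$. With $\tau=(1+\sigma)(1-\theta^2)/\omega$, we obtain for every $s>0$
\begin{equation}\label{disc}
|1+\sigma+s\beta|^2\ge(1+\sigma)(1+\sigma-s\omega)+s(s-\tau)|\beta|^2.
\end{equation}
Here $\tau=(1-\ell^2)/4$ in case 1 and $\tau=1-\ell$ in case 2. Taking $s=1$ shows that $c:=|1+\sigma+\beta|-1$ is positive. Lemma \ref{res} therefore applies to $X=(A+\Lambda)^{-1}$, and \eqref{eig2} shows that $z\ne0$.

The identities $XA=I-X\Lambda$ and $AX=I-\Lambda X$ give
\[
TXA-AXT=\alpha(SXT-TXS).
\]
By \eqref{eig2}, $z=\beta A^{-1}TXAZz=g+f$, where
\[
g=\beta XTZz,\qquad f=\alpha\beta A^{-1}(SXT-TXS)Zz.
\]
Since $|\alpha\beta|\le\sigma\omega/\theta$, Lemma \ref{res} yields
\begin{equation}\label{fg}
\|g\|\le\frac{\ell|\beta|}{c}\|z\|,\qquad\|f\|\le\frac{\eta}{c}\|z\|,\qquad\text{where }\ \eta=\frac{3\ell\sigma\omega}{\theta\delta}.
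\end{equation}

\emph{Case 1.} Here $\omega\le\ell/8$ and $\eta\le\ell/8$. For $s\in[1-\ell,1+\ell]$ we have $s\ge\tau$ and $s\omega\le\ell/4$, so \eqref{disc} gives
\begin{equation}\label{disc2}
|1+\sigma+s\beta|\ge1+3\ell/4.
\end{equation}
In particular $c\ge3\ell/4$. Inequality \eqref{disc} also gives $(1+c)^2\ge\frac34|\beta|^2$, whence
\[
\frac{|\beta|}{c}\le\frac2{\sqrt3}\Bigl(1+\frac4{3\ell}\Bigr)\le\frac3\ell.
\]
The definition of $g$ can be written as $(A+\Lambda-\beta TZ)g=\beta TZf$. By \eqref{disc2} with $s=1-Z_{ii}$, Lemma \ref{res} applies to the diagonal matrix $\Lambda-\beta TZ$ with $3\ell/4$ in place of $c$. Thus $\|g\|\le\frac43|\beta|\,\|f\|$, and
\[
\|z\|\le\Bigl(1+\frac43|\beta|\Bigr)\frac\eta c\,\|z\|\le\frac\ell8\Bigl(\frac4{3\ell}+\frac4\ell\Bigr)\|z\|=\frac23\|z\|.
\]
This contradicts $z\ne0$.

\emph{Case 2.} Here $\eta\le\ell/(4\sqrt{1-\ell})$, so $(1+\eta)^2\le1+\sigma/2+\sigma/16<1+\sigma-\omega$. From \eqref{fg} we get $c\le\eta+\ell|\beta|$. The Cauchy--Schwarz inequality and $1+\sigma=1/(1-\ell)$ now give
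\[
(1+c)^2\le\frac{(1+\eta)^2}{1-\ell}+\ell|\beta|^2<(1+\sigma)(1+\sigma-\omega)+\ell|\beta|^2.
\]
This contradicts \eqref{disc} with $s=1$.
\end{proof}

Combining the upper and lower bounds, we obtain the optimal order.

\begin{coro}\label{sharp}
\begin{enumerate}
\item Let $\frac12\le\mu<1$ and $\frac12\sqrt{1-\mu}\le\ell<1$. Taking the supremum over all $A$, of any order, for which $(A,\ell I)$ is $(\mu,\ell)$-dominant, we have
\[
\frac{(1-\ell)(1-\mu)}{256\,\ell}\le1-\sup_Ar_*(A,\ell I)\le\frac{12(1-\ell)(1-\mu)}{\ell}.
\]
\item For $2h\le\ell<1$,
\[
\frac{(1-\ell)h^2}{128\,\ell}\le1-r_*(A_h,\ell I)\le C_d\,\frac{(1-\ell)h^2}{\ell}.
\]
\end{enumerate}
\end{coro}
\begin{proof}
Use part 1 of Theorem \ref{upper} together with Corollary \ref{mean} and Theorem \ref{lap}. For $A_h$, note that $2h^2\le1-\cos\pi h\le\pi^2h^2/2$.
\end{proof}

If also $\ell\le\frac12$, part 2 of Theorem \ref{upper} shows that the order in the first statement is unchanged when the supremum runs over all $(\mu,\ell)$-dominant pairs $(A,\Psi)$. Since $r_*$ is nondecreasing in $\Psi$, the second statement shows that $1/(1-r_*(A_h,\ell I))=O(h^{-1})$ as $h\to0$ if and only if $\ell=O(h)$.

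Theorem \ref{upper} is local. For $A_h$ and $\ell$ bounded away from zero, the next theorem attains the same order from every initial vector, with no regularity assumption. Its parameters turn the method into scaled gradient projection, and the proof is the standard descent argument for that method; see \cite{Ber}.

\begin{thm}\label{global}
Let $A$ be symmetric positive definite with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$, and let $\zeta$ be $\ell I$-Lipschitz with $0<\ell<1$. Put
\[
\omega=\frac{\lambda_{\min}}{1+\ell},\qquad\nu=\frac{(1-\ell)\lambda_{\min}}{(1+\ell)\lambda_{\max}},
\]
and choose $M=2A$, $\Omega_1=I$ and $\Omega_2=-\phi=\omega I$. Then \eqref{icp} has a unique solution $z^*$, and for every $x^{(0)}$ there is a constant $C$ such that $\|z^{(k)}-z^*\|_2\le C(1-\nu)^{k/2}$ for all $k$.
\end{thm}
\begin{proof}
Let $\bar z$ be the fixed point of $\zeta$. Then $z-\zeta(z)=\Delta(z)(z-\bar z)$, where $\Delta(z)$ is diagonal with entries in $[1-\ell,1+\ell]$. Put $w=Az+q$ and
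\[
Q(w)=\tfrac12(w-q)^TA^{-1}(w-q)-\bar z^Tw,\qquad\text{so that }\nabla Q(w)=z-\bar z.
\]
Conditions \eqref{icp} say exactly that $w$ is the unique minimizer $w^*$ of $Q$ over $w\ge0$.

Here $P=A$. Write $w=\omega x^{(k)}_-$, $w'=\omega x^{(k+1)}_-$ and $G=(\omega\Delta(z^{(k)}))^{-1}$. By \eqref{map}, $w'=(w-G^{-1}\nabla Q(w))_+$. Thus $p=w'-w$ minimizes $\nabla Q(w)^Tp+\frac12p^TGp$ subject to $w+p\ge0$. Both $G-A^{-1}$ and $\nu^{-1}A^{-1}-G$ are positive semidefinite. Comparing with the feasible choice $p=\nu u$, where $u=w^*-w$, we get
\[
Q(w')\le Q(w)+\nu\bigl(\nabla Q(w)^Tu+\tfrac12u^TA^{-1}u\bigr)=Q(w)-\nu\bigl(Q(w)-Q(w^*)\bigr).
\]
So each step multiplies $Q(w)-Q(w^*)$ by at most $1-\nu$. The claim follows from $Q(w)-Q(w^*)\ge\frac12(z-z^*)^TA(z-z^*)$ for $w\ge0$.
\end{proof}

Theorems \ref{upper} and \ref{global} allow $\ell$ arbitrarily close to $1$. For comparison, on $A_h$ the criterion of \cite{KDD} requires $\ell=O(h^4)$, whatever the parameters.

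\begin{thm}
Let $A=A_h$, $\mu=\cos\pi h$ and $\Psi=\ell I$ with $\ell>0$. If the matrix \eqref{L} has $\rho(L)<1$ for some parameter choice, then
\[
\ell<\frac{(1-\mu)^2}{\mu(1+\mu)}.
\]
\end{thm}
\begin{proof}
Put $C=\Omega_2+A\Omega_1$, which is a nonsingular $M$-matrix, and
\[
W=|\Omega_2-A\Omega_1|+2\ell|A|A^{-1}\Omega_2>0,\qquad L_0=|(2P)^{-1}|\,|(N+\phi)\Omega_1|.
\]
Choose $u>0$ with $Lu<u$, and let $y=C^{-1}Wu>0$. From $2Py=(N+\phi)\Omega_1y+Wu$ we get
\[
(I-L_0)y\le(L-L_0)u<(I-L_0)u.
\]
Since $0\le L_0\le L$, we have $(I-L_0)^{-1}\ge I$. Hence $y<u$ and $Cy=Wu>Wy$. With $s=\Omega_1y$ and $w=\Omega_2y$, the last inequality reads
\[
\min(w,Ds)>Bs+\ell|A|A^{-1}w.
\]
The positive eigenvector $v$ of $A_h$ satisfies $v^TB=\mu v^TD$ and $v^T|A|A^{-1}=\frac{1+\mu}{1-\mu}v^T$. Scale $u$ so that $v^TDs=1$. Multiplying by $v^T$ gives both $v^Tw>\mu$ and $1>\mu+\ell\frac{1+\mu}{1-\mu}v^Tw$, and the bound follows.
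\end{proof}

\section{Conclusion}
We have bounded what any splitting, relaxation matrix and scaling can achieve in Method \ref{method}. For the discrete Laplacian and $\Psi=\ell I$ with $2h\le\ell<1$, the best worst-case local convergence factor satisfies $1/(1-r)\asymp\ell h^{-2}/(1-\ell)$, and a sparse parameter choice attains this order. The constants have not been optimized.

The lower bounds concern this stationary one-step method, and they do not bound the complexity of the ICP itself. They do not cover parameters that depend on $q$ or on the iteration index, or methods with memory such as that of \cite{LDY}. The contact sets used to force them may also be irregular. We leave open whether the rates of Theorem \ref{upper} hold from every initial vector.

\end{document}
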